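# Finding Growth-restricted Subsets of Growth-restricted Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A metric is growth-restricted if doubling the radius of a ball multiplies the number of points in it by at most a constant, the expansion rate. Unlike other notions of dimension, the expansion rate is not inherited by subsets. Karger and Ruhl showed that random subsets do inherit it. We ask what happens for arbitrary ones.

We show that they inherit it after a few points are discarded. If a set holds a fraction $\tau$ of a metric with expansion rate $c$, then a fraction $\tau^\gamma$ of that set has expansion rate $c^{O(1)}/\gamma$. This trade-off is optimal for constant $c$, does not depend on the number of points, and is attained by a near-linear time algorithm. A subset of the same size preserves the growth between any two radii up to a polylogarithm of their ratio. We give applications to node failures, outliers, and doubling measures.

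## 1. INTRODUCTION

Several data structures for metric search, such as metric skip lists [11, 7] and cover trees [3, 8], are efficient when balls grow smoothly. But nodes of a network fail, records get filtered out, and some data points are outliers. One would therefore like to know how much of this assumption survives in a subset.

Formally, let $(S,d)$ be a metric space on $n$ points, and let $B_p(r)$ be the closed ball of radius $r$ around $p$ in $S$. Let $\rho\ge1$ and $c\ge2$. For a set $X$ we write $|X|_\rho=\max(\rho,|X|)$.

**Definition 1 (Expansion)**
*A point $p$ has $(\rho,c)$-expansion in $S$ if $|B_p(2r)|_\rho\le c\,|B_p(r)|_\rho$ for all $r>0$. A set has $(\rho,c)$-expansion if all of its points do, with balls counted inside that set.* □

For integer $\rho$ and distinct distances, this is the condition of Karger and Ruhl [11], with centers restricted to the set itself as in [3]. The reader may take $\rho=1$ throughout.

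Karger and Ruhl view the expansion rate as a kind of dimension, and note that it fails to pass to subsets. For example, $\{1,\dots,n\}$ has constant rate, while $\{1,\dots,n/2\}\cup\{n\}$ has rate $\Omega(n)$. Their remedy is a lemma on *random* subsets. In the example, though, a single point is at fault. Is every dense subset of a growth-restricted metric nearly growth-restricted?

The difficulty is that discarding offending points thins out other balls and creates new offenders. Even without this cascade, a small loss at each of $\log n$ scales would leave only a polynomially small fraction of the set.

**Our result.** The answer is yes, in a strong form. Fix a constant $\alpha\in(1,2]$. Hidden constants depend only on $\alpha$, and logarithms are binary.

**Theorem 2 (Pruning Theorem)**
*Let $A\subseteq S$ consist of $\tau n>0$ points, each having $(\rho,c)$-expansion in $S$. For every $0<\gamma\le1$ there is a set $K\subseteq A$ with $|K|\ge\tau^\gamma|A|$ such that for all $p\in K$ and $0<r\le R$,*

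$$\frac{|K\cap B_p(R)|_\rho}{|K\cap B_p(r)|_\rho}\;\le\;\frac{c^{O(1)}}{\gamma}\cdot\log^{\alpha}\frac{2R}{r}\cdot\frac{|B_p(R)|_\rho}{|B_p(r)|_\rho}.\tag{1}$$

*In particular, $K$ has $(\rho,c^{O(1)}/\gamma)$-expansion.*

Nothing is assumed about the points outside $A$. For constant $c$ and $\tau$, the theorem says that 99% of $A$ has constant expansion rate. Inequality (1) says that the dimension is inherited too: if balls in $S$ grow at most like $(R/r)^D$, then balls in $K$ grow at most like $(R/r)^{D+o(1)}$.

The factor $1/\gamma$ is optimal, and the theorem is false for every $\alpha<1$. A set of the stated size and expansion rate can be found in expected time $(c\rho)^{O(1)}|A|\log|A|$, looking only at $A$. Our proof of the full inequality (1) uses Brouwer's theorem and gives no efficient algorithm.

**Applications.** If an adversary removes $f$ nodes from a growth-restricted network, then setting aside $\gamma f$ more restores an expansion rate of $c^{O(1)}/\gamma$. If 99% of the points of an arbitrary metric have low expansion, then 98% of them form a growth-restricted metric. Finally, every bounded set of positive Lebesgue measure has a compact subset of nearly the same measure on which Lebesgue measure is doubling.

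**Related Work.** The usual response to the fragility of the expansion rate is to use the doubling dimension [13], which is hereditary but in general supports only approximate search. One can also restore smooth growth by reweighting points (Vol'berg and Konyagin [17]) or by adding points (Elkin and Kurlin [8]). We only delete points.

Known ways of extracting well-behaved subsets lose a polynomial factor. Bourgain's regularization [4, 12] pays at every scale, so constant expansion costs a power of the spread. Metric Ramsey theorems [1] find tree-like subsets of size $n^{1-\varepsilon}$. Mattila and Saaranen [14] find Ahlfors regular subsets of any smaller dimension in a regular set. They also show that a set of positive Lebesgue measure may have no regular subset at all. Ojala [15] gives a sufficient condition for a measure to stay doubling on certain Cantor-type sets. Pointwise doubling spaces are known to split into pieces that are doubling as *metric* spaces (see Bate [2]), which does not control the restricted measure. We know of no earlier bound in which both the retained fraction and the expansion rate are independent of $n$, even for $S=\{1,\dots,n\}$.

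Our statement on failures is modeled on expander pruning [16] and reliable spanners [5]. The proofs use nested cells in the style of Christ [6, 9, 10]. Moving mass between neighbors, scale by scale, goes back to [17], and power potentials on trees appear in [1].

**Outline.** We first set up the cells and give the algorithm. We then bound the number of points lost, extend the result to all pairs of radii, and prove the lower bounds. We close with the applications and some open problems.

## 2. CELLS AND LOW EXPANSION

Let $A$ be as in Theorem 2. We write $x\lesssim y$ for $x\le c^{O(1)}y$, and $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. We may assume $\gamma\le(\alpha-1)/2$, since lowering $\gamma$ to this value only affects constants.

We use the net-trees of Har-Peled and Mendel [9, Definition 2.1 and Theorem 3.1]. The *doubling constant* of $A$ is the least $\lambda$ such that every ball in $A$ is covered by $\lambda$ balls of half the radius.

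**Lemma 3 (Net-trees [9])**
*In expected time $\lambda^{O(1)}|A|\log|A|$ one can build a tree with leaf set $A$ whose inner nodes have at least two children. Each node $w$ has a representative among its leaves, and an integer level $\ell(w)$ that strictly increases towards the root ($-\infty$ at leaves). The leaves below $w$ lie within distance $2.2\cdot11^{\ell(w)}$ of the representative. If $w$ has parent $w'$, they include all points of $A$ within distance $0.3\cdot11^{\ell(w')-1}$ of it.* □

Let $r_k=11^k$. Scale by a power of 11 so that all nonzero distances in $S$ exceed 1, and choose $L\geq 1$ with $r_L\ge40\operatorname{diam}S$. The nodes with $\ell(w)<k\le\ell(w')$, where $\ell(w')=\infty$ for the root, give a partition $\mathcal D_k$ of $A$ into *cells*. Each cell $Q\in\mathcal D_k$ has a center $z_Q$, its representative, with

$$A\cap B_{z_Q}(r_k/40)\subseteq Q\subseteq B_{z_Q}(r_k/2).\tag{2}$$

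The partitions are nested, $\mathcal D_0$ consists of singletons, and $\mathcal D_L$ consists of the *top cell* $A$. Cells on different levels count as different even if they are equal as sets. The children of a cell are its subcells one level down.

The *core* of $Q\in\mathcal D_k$ is the ball $I(Q)=B_{z_Q}(r_k/100)$ in $S$. By (2), cores on one level are disjoint. Put $\mu(Q)=|I(Q)|_\rho$. We call $Q$ *large* if $|I(Q)|\ge\rho$, and *small* otherwise. For $p\in A$,

$$|B_p(r)|_\rho\approx\mu(Q)\qquad\text{if } d(p,z_Q)\le30r_k\text{ and } r_k/100\le r\le30r_k,\tag{3}$$

because each of the two balls contains the other after its radius is doubled 13 times.

**Lemma 4 (Packing Lemma)**
*Let $p\in A$ and $X\subseteq A$. Some cell $W\in\mathcal D_k$ meeting $B_p(22r_k)$ satisfies $|X\cap B_p(22r_k)|_\rho\lesssim|X\cap W|_\rho$.*

**Proof:** By (3), every cell $W$ meeting the ball has $\mu(W)\approx|B_p(23r_k)|_\rho$. If one of them is small, the ball has $\lesssim\rho$ points and any $W$ will do. Otherwise their cores are disjoint subsets of $B_p(23r_k)$ with $\mu(W)$ points each. So there are $c^{O(1)}$ such cells, and we take the one with the most points of $X$. □

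### 2.1 A simple pruning algorithm

For $l\ge k$, we say that $W\in\mathcal D_l$ is *near* $Q\in\mathcal D_k$ if $d(z_Q,z_W)\le23r_l$. The algorithm works from small scales to large ones, and deletes every cell that is much lighter than a cell near it.

PRUNE$(A,\rho,\Lambda)$
**let** $K=A$
**for** $k=0$ to $L$ **do**
  **let** $m(Q)=|K\cap Q|$ for all $Q\in\mathcal D_k$
  mark each $Q\in\mathcal D_k$ for which some $W\in\mathcal D_k$ near $Q$ has $m(W)>\Lambda\max(\rho,m(Q))$
  remove the marked cells from $K$
**output** $K$

**Theorem 5**
*For a suitable $\Lambda=c^{O(1)}/\gamma$, the output of PRUNE has $(\rho,c^{O(1)}/\gamma)$-expansion and size at least $\tau^\gamma|A|$. It can be computed in expected time $(c\rho)^{O(1)}|A|\log|A|$.*

**Proof of the expansion bound:** Let $p$ be in the output $K$. It suffices to treat radii $r_0\le r\le r_L$. Choose $k$ with $r_k\le r<11r_k$, and let $Q\in\mathcal D_k$ contain $p$, so that $Q\subseteq B_p(r)$. Later rounds remove all of $Q$ or none of it, so $|K\cap Q|=m(Q)$. The cell $W$ given by the Packing Lemma for $X=K$ is near $Q$, and $Q$ was not marked. Hence

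$$|K\cap B_p(2r)|_\rho\lesssim\max(\rho,m(W))\le\Lambda\max(\rho,m(Q))\le\Lambda\,|K\cap B_p(r)|_\rho.\qquad\square$$

The other two claims are proved in section 3.3.

## 3. BOUNDING THE LOSS

A deleted cell leaves a hole next to a heavy cell. Holes use up room in $S$, and there are only $n$ units of room. The next lemma makes this precise, in enough generality to be reused in section 4. Given a function $m$ on cells, we call $\delta(Q)=m(Q)/\mu(Q)$ the *density* of $Q$.

**Lemma 6 (Accounting Lemma)**
*There is a number $C$ with $1\le C\le c^{O(1)}/\gamma$ for which the following holds. Let $m\ge0$ be a function on cells that equals 1 on $\mathcal D_0$. Let some large cells other than the top cell be marked, so that*

*(a) for $Q\notin\mathcal D_0$, the value $m(Q)$ is at least the sum of $m$ over the unmarked children of $Q$;*

*(b) every marked $Q\in\mathcal D_k$ has a* witness *$W\in\mathcal D_{k+i}$ near $Q$, for some* gap *$i\ge0$, with $\delta(W)\ge C(i+1)^\alpha\delta(Q)$.*

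*Then the top cell has $m(A)\ge\tau^\gamma|A|$.*

### 3.1 Moving volume

The following process exists only in the analysis. Every $y\in S$ owns one unit of divisible *volume*. Let $a(y)$ be a point of $A$ closest to $y$. The volume of $y$ *enters* on the first level $k$ with $d(y,A)\le r_k$, at the cell containing $a(y)$.

Put $q=2\alpha/(\alpha+1)>1$ and $\varepsilon_i=(i+2)^{-q}$. For $k=0,\dots,L$, round $k$ has three steps.

1. Each $Q\in\mathcal D_k$ collects the volume held by its children and the volume entering at $Q$. Call the total $v(Q)$.
2. Each marked $Q\in\mathcal D_k$ with gap $i$ packs a parcel addressed to its witness. The parcel takes a fraction $\varepsilon_i$ of what $Q$ holds from each point.
3. All parcels addressed to level $k$ are delivered. Let $u(Q)$ be the volume delivered to $Q$.

**Lemma 7 (Volume Lemma)**
*There is a constant $\kappa$ such that every cell has $v(Q)+u(Q)\le c^\kappa\mu(Q)$, and every large cell has $v(Q)\ge c^{-\kappa}\mu(Q)$.*

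**Proof:** We first show by induction that whenever $Q\in\mathcal D_k$ holds volume of $y$,

$$d(y,z_Q)\le30r_k.\tag{4}$$

Entering volume has $d(y,z_Q)\le 3r_k/2$, and volume from a child has $d(y,z_Q)\le30r_{k-1}+r_k/2$. So after step 1 the distance is at most $4r_k$. For volume in a parcel packed on level $j\le k$, it is at most $4r_j+23r_k$. This proves (4). Thus $v(Q)$ and $u(Q)$ are each at most $|B_{z_Q}(30r_k)|\lesssim\mu(Q)$.

For the lower bound, fix $Q\in\mathcal D_k$ and $y\in I(Q)$. Then $d(y,A)\le r_k/100$ and $d(a(y),z_Q)\le r_k/50$. By (2), $y$ enters at $Q$ or at a descendant of $Q$. If a cell of level at most $k-4$ holds volume of $y$, then by (4) its center is within $30r_{k-4}+r_k/100<r_k/40$ of $z_Q$. Such a cell is therefore a descendant of $Q$.

Follow the volume of $y$ through the rounds $j<k$, and write off any part that is put into a parcel addressed to level $k-3$ or higher. Everything else stays among the descendants of $Q$ and is counted in $v(Q)$. A parcel written off in round $j$ has gap at least $k-j-3$. So the part never written off is at least

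$$\prod_{s\ge1}\bigl(1-\varepsilon_{\max(0,s-3)}\bigr),$$

which is a positive constant because $q>1$. Summing over $y$ gives $v(Q)=\Omega(|I(Q)|)$, and $|I(Q)|=\mu(Q)$ for large cells. □

### 3.2 The potential

**Proof of the Accounting Lemma:** Let $\theta=\gamma/(1+\gamma)$ and $\psi(m,v)=m^{1-\theta}v^\theta$. This function is monotone, and it is superadditive by Hölder's inequality. Put

$$\Psi_k=\sum_{Q\in\mathcal D_k}\psi(m(Q),v(Q))\quad(0\le k\le L),\qquad\Psi_{L+1}=\psi(m(A),n).$$

Every point of $A$ holds its own volume on level 0, so $\Psi_0\ge|A|$.

An unmarked cell $Q$ ends its round with volume $v(Q)+u(Q)$. By (a) and superadditivity, for $0\le k\le L$,

$$\Psi_{k+1}\ge\sum_{Q\in\mathcal D_k\text{ unmarked}}\psi\bigl(m(Q),v(Q)+u(Q)\bigr).$$

We write this as the sum over all cells minus the sum over marked cells. For every cell, concavity in $v$ and the Volume Lemma give

$$\psi(m,v+u)\ge\psi(m,v)+\theta c^{-\kappa}u\,\delta^{1-\theta}\qquad\text{and}\qquad\psi(m,v+u)\le c^\kappa\mu\,\delta^{1-\theta}.$$

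Therefore

$$\Psi_{k+1}-\Psi_k\ge\theta c^{-\kappa}\sum_{W\in\mathcal D_k}u(W)\delta(W)^{1-\theta}-c^\kappa\sum_{Q\in\mathcal D_k\text{ marked}}\mu(Q)\delta(Q)^{1-\theta}.\tag{5}$$

Sum over $k$, and credit each parcel to the cell that packed it. A marked cell $Q$ with gap $i$ packs volume at least $\varepsilon_ic^{-\kappa}\mu(Q)$. By (b), its net contribution is at least

$$\mu(Q)\delta(Q)^{1-\theta}\Bigl(\theta c^{-2\kappa}\,\varepsilon_i(i+1)^{\alpha(1-\theta)}\,C^{1-\theta}-c^\kappa\Bigr).$$

Since $\alpha(1-\theta)=\alpha/(1+\gamma)\ge q$, we have $\varepsilon_i(i+1)^{\alpha(1-\theta)}\ge1/4$. So all contributions are nonnegative for

$$C=(4c^{3\kappa}/\theta)^{1+\gamma}.$$

This is $c^{O(1)}/\gamma$, because $\gamma^{-\gamma}$ is bounded. We conclude that $m(A)^{1-\theta}n^\theta\ge|A|$, which rearranges to $m(A)\ge\tau^\gamma|A|$. □

### 3.3 Analysis of PRUNE

**Proof of Theorem 5, continued:** The counts $m$ computed by PRUNE satisfy (a), and the top cell is not marked. Suppose $W$ causes $Q$ to be marked. By (3) we have $\Lambda\rho<m(W)\lesssim\mu(Q)$ and $\mu(W)\approx\mu(Q)$. So for a suitable $\Lambda=c^{O(1)}C$, the cell $Q$ is large and $W$ is a witness with gap 0. The Accounting Lemma gives $|K|\ge\tau^\gamma|A|$.

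For the running time, consider points of $A\cap B_p(2r)$ with pairwise distances above $r$, where $p\in A$. Their balls of radius $r/2$ are disjoint subsets of $B_p(3r)$, each with $\gtrsim|B_p(3r)|/\rho$ points. Hence $\lambda\lesssim\rho$, and the net-tree can be built within the time bound.

Call two distinct near cells on the same level a *close pair*. If $Q\in\mathcal D_k$ is in a close pair, then its ancestor on level $k+3$ is a different tree node, by (2) and $r_{k+3}/40>23r_k$. So each of the at most $2|A|$ nodes is in close pairs on at most three levels. On each level it has $\lambda^{O(1)}$ partners, since centers are $r_k/40$ apart.

The parents of a close pair coincide or form a close pair. We can therefore list all close pairs in time $\lambda^{O(1)}|A|$, starting from siblings and repeatedly testing pairs of children. We sort the pairs and nodes by level and process them in order. The count of a node is the sum of its children's counts, and is reset to zero at the end of a round in which the node is marked. □

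## 4. PRESERVING GROWTH AT ALL RADII

Iterating Theorem 5 loses a factor $c^{O(1)}/\gamma$ with every doubling of the radius, which raises the dimension. To obtain (1), a cell must also be compared with much larger cells. But their final sizes depend on which smaller cells are deleted. We resolve this circularity by finding a fractional fixed point, and then round it.

### 4.1 A fixed point

Let $m$ be any function on cells with $0\le m(Q)\le|Q|$. For a large cell $Q\in\mathcal D_k$ define

$$t(Q)=\max\left\{\frac{\mu(Q)\,\delta(W)}{2C(i+1)^\alpha}\;:\;i\ge0,\ W\in\mathcal D_{k+i}\text{ near }Q\right\},$$

and for a small cell put $t(Q)=0$. The *threshold* $T(Q)$ is the minimum of $t$ over $Q$ and its ancestors. Thus a child's threshold never exceeds its parent's. The *yield* of $Q$ is

$$\hat m(Q)=\min\bigl(m(Q),\,2\max(0,m(Q)-T(Q))\bigr).$$

It equals 0 if $m(Q)\le T(Q)$, and it equals $m(Q)$ if $m(Q)\ge2T(Q)$.

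**Lemma 8**
*There is a function $m$ that equals 1 on $\mathcal D_0$ and equals the total yield of the children on every other cell. It satisfies $m(A)\ge\tau^\gamma|A|$ and $m(A)>T(A)$.*

**Proof:** Map $m$ to the function that is 1 on $\mathcal D_0$ and the total yield of the children elsewhere. This is a continuous map of the box $\prod_Q[0,|Q|]$ into itself, so Brouwer's theorem gives a fixed point.

Mark the cells with $m(Q)<2T(Q)$. Unmarked cells yield all of $m$, which gives (a). A marked cell has $m(Q)<2t(Q)$, so it is large and has a witness as in (b). The top cell has $T(A)\le m(A)/(2C)$, so it is not marked. The Accounting Lemma gives the first inequality. In particular $m(A)>0$, and the second follows. □

### 4.2 Rounding

Fix this $m$. Call $Q$ *live* if $m(Q)>T(Q)$. For a live cell, let $J(Q)$ be the set of integers from $\lceil T(Q)/2\rceil$ to $\lceil m(Q)\rceil$. The slack of a factor 2 lets us round without accumulating errors.

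**Lemma 9 (Rounding Lemma)**
*For every live cell $Q$ and every $s\in J(Q)$, there is a set $K\subseteq Q$ of size $s$ such that every descendant $P$ of $Q$ meeting $K$ is live and has $|K\cap P|\in J(P)$.*

**Proof:** We use induction on the level. On level 0 we have $s\in\{0,1\}$ and the claim is clear.

On higher levels, only live children have positive yield. Since $m(Q)>0$, there are live children $P_1,\dots,P_g$. Number them so that $P_1$ has the largest threshold, and write $J(P_j)=[a_j,b_j]$. Then

$$a_1+a_j\le2a_1\le\lceil T(P_1)\rceil+1\le b_1+1.\tag{6}$$

We claim that every integer in $[a_1,b_1+\dots+b_j]$ is a sum $s_1+\dots+s_j$ with $s_i\in\{0\}\cup J(P_i)$. This is clear for $j=1$. For larger $j$, the choice $s_j=0$ covers $[a_1,b_1+\dots+b_{j-1}]$, and the choices $s_j\in J(P_j)$ cover $[a_1+a_j,b_1+\dots+b_j]$. By (6), no integer lies between these two ranges.

Now $s\ge\lceil T(Q)/2\rceil\ge a_1$ and $s\le\lceil m(Q)\rceil\le b_1+\dots+b_g$. So we can split $s$ in this way, and recurse on the children with $s_j>0$. □

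### 4.3 The analysis

**Proof of Theorem 2:** Apply the Rounding Lemma to the top cell with $s=\lceil m(A)\rceil$. The resulting set $K$ has the required size, and every cell $P$ meeting it satisfies

$$T(P)/2\le|K\cap P|\le m(P)+1.\tag{7}$$

Let $p\in K$. It suffices to prove (1) for $r_0\le r\le R\le r_L$. Choose $k,l$ with $r_k\le r<11r_k$ and $r_l\le R<11r_l$. Put $i=l-k$, so that $i+1\le2\log(2R/r)$.

The Packing Lemma gives a cell $W\in\mathcal D_l$ meeting $B_p(22r_l)$ with $|K\cap B_p(R)|_\rho\lesssim|K\cap W|_\rho$. If $|K\cap W|\le\rho$, the left side of (1) is $c^{O(1)}$ and we are done. So assume $|K\cap W|>\rho$, and hence $|K\cap W|\ge2$.

Let $Q\in\mathcal D_k$ contain $p$. Let $Q'\in\mathcal D_{k'}$ be $Q$ or an ancestor of it with $T(Q)=t(Q')$. If $Q'$ is small, then $|B_p(r)|_\rho\lesssim\rho$ by (3), and (1) follows from $K\subseteq S$.

Otherwise let $l'=\max(l,k')$, and let $W'\in\mathcal D_{l'}$ contain $W$. This cell is near $Q'$, because

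$$d(z_{Q'},z_{W'})\le r_{k'}/2+22r_l+r_{l'}/2\le23r_{l'}.$$

Its gap $l'-k'$ is at most $i$, and $m(W')\ge|K\cap W|/2$ by (7). Since $l'=l$ or $l'=k'$, (3) gives

$$\frac{\mu(Q')}{\mu(W')}\approx\frac{|B_p(r_{k'})|_\rho}{|B_p(r_{l'})|_\rho}\ge\frac{|B_p(r_k)|_\rho}{|B_p(r_l)|_\rho}\approx\frac{|B_p(r)|_\rho}{|B_p(R)|_\rho}.$$

Using $Q\subseteq B_p(r)$ and (7) once more,

$$|K\cap B_p(r)|\ge\frac{t(Q')}2\ge\frac{\mu(Q')\,m(W')}{4C(i+1)^\alpha\mu(W')}\gtrsim\frac{|K\cap B_p(R)|_\rho}{C(i+1)^\alpha}\cdot\frac{|B_p(r)|_\rho}{|B_p(R)|_\rho}.$$

This is (1). □

### 4.4 Lower bounds

Let $U_h$ consist of the $n=2^h$ binary strings of length $h$. Distinct strings whose longest common prefix has length $j$ are at distance $2^{h-j}$. Balls are the sets with a given prefix, and doubling the radius shortens the prefix by one bit. So $U_h$ has $(1,2)$-expansion.

**Theorem 10**
*(i) For all $c'\ge2$ and integers $s\ge1$, there are $h$ and $A\subseteq U_h$ with $2^{-s}\le\tau\le(3/4)^s$ such that every $K\subseteq A$ with $(1,c')$-expansion has $|K|\le\tau^{1/(2c')}|A|$.*

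*(ii) Let $b\ge2$ be a power of two and $h=b\log b$. There is a set $A\subseteq U_h$ with $\tau\ge1/2$ such that every nonempty $K\subseteq A$ has $|K\cap B|\le|B|/b$ for some ball $B$ centered in $K$.*

**Proof:** (i) Let $b$ be the power of two in $[c',2c')$, and let $h=s+s\log b$. Each prefix of length $s$ has $b^s$ extensions. If the prefix contains $j$ ones, put $b^{s-j}$ of its extensions into $A$. Then $|A|=(b+1)^s$ and $n=(2b)^s$, which gives the bounds on $\tau$.

We claim that a prefix $w$ of length at most $s$ with $j$ ones has at most $b^{s-j}$ extensions in $K$. This holds for length $s$, and we proceed to shorter prefixes. If $w1$ has no extension in $K$, use the bound for $w0$. Otherwise the expansion of $K$ gives the bound $c'b^{s-j-1}\le b^{s-j}$. Thus $|K|\le b^s$, and

$$|K|/|A|\le(1+1/b)^{-s}\le2^{-s/b}\le\tau^{1/(2c')}.$$

(ii) Read each string as $b$ digits in base $b$, and let $A$ contain the strings with a zero digit. Then $\tau=1-(1-1/b)^b\ge1/2$. Choose $p\in K$ whose first zero comes as late as possible, say in position $j$. Let $B$ be the ball of strings sharing the first $j-1$ digits of $p$. By the choice of $p$, every string in $K\cap B$ has a zero in position $j$. □

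Part (i) shows that keeping $\tau^\gamma|A|$ points can force an expansion rate of $1/(2\gamma)$.

In part (ii), a discrete relative of the example in [14], apply (1) to $B$ and $R=2^h$. For fixed $\gamma$ this gives $b\,|K|/n=O((b\log b)^\alpha)$, where $|K|\ge n/4$. So Theorem 2 fails for $\alpha<1$. The example also explains why the proof for random subsets in [11] does not adapt: one cannot make every ball keep its share of the points.

## 5. APPLICATION TO FAILURES AND OUTLIERS

**Corollary 11**
*Let $S$ have $(\rho,c)$-expansion, and delete any $f$ points. After at most $\gamma f$ further deletions, the remaining set has $(\rho,c^{O(1)}/\gamma)$-expansion.*

**Proof:** By Theorem 5 we keep at least $n(1-f/n)^{1+\gamma}\ge n-(1+\gamma)f$ points. □

So after arbitrary failures in a peer-to-peer network, any structure that needs low expansion at its nodes can be rebuilt on all but $\gamma f$ of the survivors. Operating without repair, a problem raised in [11], is a separate matter that we do not address.

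For outliers, we get an equivalence between a pointwise condition and a global one.

**Corollary 12**
*Let $S$ be any finite metric space.*

*(i) If all but $f$ points have $(\rho,c)$-expansion in $S$, then one can delete at most $2f$ points to leave a set with $(\rho,c^{O(1)})$-expansion.*

*(ii) If one can delete $f$ points to leave a set $K$ with $(\rho,c)$-expansion, then all but at most $2f$ points have $(\rho,2c^3)$-expansion in $S$.*

**Proof:** Part (i) is Theorem 5 with $\gamma=1$.

Part (ii) is the standard Vitali covering argument. Call $p\in K$ bad if some ball $B$ around $p$ has $|B\setminus K|>c^2|K\cap B|_\rho$. Take one such ball for each bad point, and greedily select disjoint ones in order of decreasing radius. Tripling the selected balls covers all bad points. Each tripled ball has at most $c^2|K\cap B|_\rho<|B\setminus K|$ points of $K$, so at most $f$ points are bad. Every other $p\in K$ satisfies

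$$|B_p(2r)|_\rho\le(1+c^2)\,|K\cap B_p(2r)|_\rho\le2c^3|B_p(r)|_\rho.\qquad\square$$

The expansion at one point can be computed from $n$ distances. Sampling $O(1/\varepsilon)$ points therefore gives a test with $O(n/\varepsilon)$ distance evaluations. With probability at least $2/3$, it distinguishes spaces within $\varepsilon n$ deletions of expansion rate $c$ from spaces more than $6\varepsilon n$ deletions away from rate $c^{O(1)}$.

Since our bounds do not depend on $n$, they also pass to measures.

**Theorem 13**
*Let $\nu$ be a finite Borel measure on a metric space $X$. Let $A\subseteq X$ be compact, with $\nu(A)=\tau\nu(X)>0$ and $0<\nu(B_p(2r))\le c\,\nu(B_p(r))$ for all $p\in A$ and $r>0$. For every $0<\gamma\le1$ there is a compact $K\subseteq A$ with $\nu(K)\ge\tau^\gamma\nu(A)$ such that for all $p\in K$ and $r>0$,*

$$0<\nu(K\cap B_p(2r))\le\frac{c^{O(1)}}{\gamma}\,\nu(K\cap B_p(r)).$$

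The limiting argument is given in the appendix. For the claim about Lebesgue measure, let $X$ be a cube, approximate the given set from inside by a compact set, and take $\gamma$ small.

More generally, let $X$ be complete and separable, and suppose that $\limsup_{r\to0}\nu(B_p(2r))/\nu(B_p(r))$ is finite almost everywhere. For large $c$, the hypothesis then holds on a compact set of nearly full measure. So every such measure becomes doubling after a set of arbitrarily small measure is removed.

## 6. CONCLUSION

We have shown that low expansion is inherited by arbitrary dense subsets once a small part is discarded, and we have determined how large that part must be.

Three problems remain open. We do not know whether a set satisfying the full inequality (1) can be found in polynomial time. We have not determined the best exponent of $c$, or whether (1) holds with $\alpha=1$. Finally, for networks it would be useful to maintain the pruned set with few changes per update as nodes leave and rejoin.

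## APPENDIX

Here we prove Theorem 13. There is now no smallest scale, so we start PRUNE at finer and finer scales and show that the outputs converge along a subsequence.

### Finite runs

We apply [10, Theorem 2.1] to the compact space $A$ with ratio $1/11$. It gives nested Borel partitions, one for each integer power $s$ of 11, whose cells contain the open ball of radius $0.4s$ in $A$ around a center and lie in the closed ball of radius $1.1s$. Taking $s=r_k/11$, we obtain partitions $\mathcal D_k$ satisfying (2) for all $k\in\mathbb Z$. By compactness each is finite, and $\mathcal D_L=\{A\}$ for some $L$.

Replace cardinality by $\nu$ and set $\rho=0$, so that every cell is large. Run PRUNE from level $-j$. Let $K^j_k$ be the current set at the start of round $k$, and let $K^j$ be the output.

The proofs of Lemmas 4, 6 and 7 apply with volume measured by $\nu$ and a Borel choice of $a(y)$. Each starting cell holds at least its own volume, so $\Psi_{-j}\ge\nu(A)$. All gaps are 0, so the right side of (5) is nonnegative on each level separately. The volume that has entered by round $k$ comes from $A_k=\{y:d(y,A)\le r_k\}$. By superadditivity,

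$$\nu(A)\le\Psi_k\le\nu(K^j_k)^{1-\theta}\,\nu(A_k)^\theta.$$

For $k=L$ this gives $\nu(K^j)\ge\tau^\gamma\nu(A)$. Since $A$ is closed, $\nu(A_k)\to\nu(A)$ as $k\to-\infty$. Hence the cells marked below level $k$ cover measure at most $\eta_k$, where $\eta_k$ does not depend on $j$ and tends to 0 as $k\to-\infty$.

### The limit

There are countably many cells. Pass to a subsequence of runs along which each cell is either eventually always marked or eventually never marked. Remove the cells of the first kind from $A$, and call the result $K^\infty$.

Any finitely many removed cells are all marked in a single run. So the removed cells below level $k$ also cover measure at most $\eta_k$. On levels $k$ and above, the marks of run $j$ agree with the limit for large $j$. Thus $\nu(K^j\triangle K^\infty)\le2\eta_k$ for large $j$, and so $\nu(K^j\triangle K^\infty)\to0$. In particular $\nu(K^\infty)\ge\tau^\gamma\nu(A)$.

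Suppose $\nu(K^\infty\cap Q)>0$, and let $W$ be near $Q$ on the same level. For large $j$ the cell $Q$ meets $K^j$, so $\nu(K^j\cap W)\le\Lambda\,\nu(K^j\cap Q)$. This inequality passes to $K^\infty$.

Almost every point of $K^\infty$ lies only in cells $Q$ with $\nu(K^\infty\cap Q)>0$. At these points the restriction $\nu'$ of $\nu$ to $K^\infty$ is doubling with constant $c^{O(1)}\Lambda$, by the argument in section 2.1.

Such points are dense in the support $K$ of $\nu'$, which is a compact subset of $A$. Given any $p\in K$ and $s>0$, choose such a point $p'$ within distance $s$. Then $B_p(2r)\subseteq B_{p'}(2r+2s)$ and $B_{p'}(r+s)\subseteq B_p(r+2s)$. Letting $s\to0$ shows that $\nu'$ is doubling at $p$ with the same constant.

### Boundaries

It remains to show that $\nu'$ is the restriction of $\nu$ to $K$. Clearly $\nu(K^\infty\setminus K)=0$. A point of $K\setminus K^\infty$ lies on the boundary, relative to $A$, of a removed cell. So it suffices to show that the boundary $E$ of any cell is null, which is a standard porosity argument [6, 10].

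Let $k$ be below the level of that cell, and consider the cells $P\in\mathcal D_k$ that meet $E$. By (2), the points of $A\cap I(P)$ are interior to $P$, so the core $I(P)$ avoids $E$. These cores are disjoint, lie within distance $r_k$ of $E$, and satisfy $\nu(P)\lesssim\nu(I(P))$. Hence

$$\nu(E)\lesssim\nu\bigl(\{y:0<d(y,E)\le r_k\}\bigr).$$

The right side tends to 0 as $k\to-\infty$, so $\nu(E)=0$. □
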